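# A Halving Law for Iterative Self-Improvement with Optimal Easy-to-Hard Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for iterative self-improvement usually require the model to sample correct answers with noticeable probability. They do not explain improvement under greedy decoding, where the model never sees a correct answer to a question it fails. We prove that such a model improves anyway, at a universal rate. We consider smooth autoregressive models near a correct solution, under a regularity condition on near-ties between tokens. One round of maximum-likelihood training on verified greedy answers moves the parameters to the midpoint between the current model and the correct one, up to explicit error terms. The factor $1/2$ does not depend on the architecture, vocabulary or data distribution. On-policy sampling has the universal factor $1/3$.

For independent reasoning steps, accuracy therefore evolves as $V\mapsto\sqrt V$ whenever $nV\log(1/V)\gtrsim d$, with $n$ questions and $d$ parameters. This condition is necessary. A curriculum whose lengths grow by any ratio below $2$ learns $H$-step tasks from $O((d+\log\log H)\log H)$ verifier calls. Every algorithm needs $\Omega(d\log H)$ calls, training only on the hard task needs exponentially many in $\min(d,H)$, and ratios above $2$ fail even with unlimited data.

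## 1 Introduction

In iterative self-improvement, a language model answers a batch of questions, a verifier discards the wrong answers, and the model is refit to the rest (Zelikman et al., 2022; Singh et al., 2024). If the questions lengthen from round to round, this loop can reach problems far beyond the initial model (Lee et al., 2025).

Liu et al. (2026) asked when repeated rounds help and when an easy-to-hard schedule helps. They derived a recursion for a lower bound on accuracy. It suggests a window of favorable difficulties, eventual saturation, and a preference for moderate gaps between levels. A lower bound cannot show that these effects occur or locate their thresholds. Their bound also rests on *coverage*: a question counts toward the guarantee only if the model already answers it correctly with reasonable probability. Yet the original STaR procedure decodes greedily, so it answers each question correctly with probability zero or one. This leaves two questions:

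> *Can a model improve by training only on questions it already solves, and at what rate?*
>
> *How fast can a curriculum advance, and can any algorithm use the verifier more efficiently?*

**Our contributions.**

- **A universal contraction law.** One round multiplies the parameter error by $1/2$ under greedy decoding and by $1/3$ under on-policy sampling, up to controlled errors (Theorem 4.1). The result is finite-sample. It allows nonlinear models, any finite vocabulary and dependent reasoning steps.
- **The accuracy map and its window.** For independent steps, accuracy moves from $V$ to about $\sqrt V$ when $nV\log(1/V)\gtrsim d$. Below a constant multiple of this threshold, every learner that refits on the accepted data can fall to $V^2$ (Section 4.2).
- **Optimal curricula and a critical ratio.** Greedy self-improvement on geometrically growing lengths matches a lower bound on verifier calls that holds for all algorithms. Its critical growth ratio is $2$. Weight extrapolation removes this limit (Section 5).

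## 2 Related Work

**Theory of self-improvement.** Coverage is central to the sharpening analysis of A. Huang et al. (2025), to Foster et al. (2025), and to Liu et al. (2026), whose protocol and questions are our starting point. Mousavi-Hosseini and Erdogdu (2026) study linear autoregressive models with the same exact-match reward as ours. They show that leaving the base model's support can take exponentially many outcome queries, and they overcome this with process rewards. We use outcome rewards only.

**Curricula for reasoning.** Rajaraman et al. (2026a) use boosting to reduce coverage to a burn-in cost, and Rajaraman et al. (2026b) combine boosting with composition of short blocks. Y. Huang et al. (2026) analyze policy gradients on mixed lengths in a transformer model of group composition. These works do not need our regularity condition. Under that condition we obtain a matching lower bound and a sharp growth threshold for the plain refitting loop, with no exploration.

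**Retraining on self-generated labels.** Frei et al. (2022), Das et al. (2024) and Feng et al. (2024) study self-generated labels for linear classifiers in mixture models. Closest to our dynamics, Yi et al. (2025) prove that verified retraining in linear regression is a contraction, and they note that infinite data do not give one-step convergence. Their generator samples with noise, and their rate depends on the verifier's selectivity. We know of no earlier model-independent rate.

**Ideas used from elsewhere.** Refitting on low-loss examples is self-paced learning (Kumar et al., 2010). That diverse inputs can replace exploration is known for contextual bandits (Bastani et al., 2021). Our expansion at the decision boundary follows the tradition of Kim and Pollard (1990) and Horowitz (1992). Shrinking the scale of a surrogate loss geometrically comes from margin-based active learning (Awasthi et al., 2017), where the learner also receives labels for its mistakes. Our lower bounds adapt counting and volume arguments of Kulkarni et al. (1993) and Long (1995).

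## 3 Problem Setup and Notation

**Problem setup.** Let $\Sigma$ be a finite vocabulary and $\Theta\subset\mathbb R^d$ a compact convex set with more than one point. At each step the model reads a *state* $x$, which is the relevant part of the question and of the tokens written so far. It assigns scores $f_\theta(x,a)$, $a\in\Sigma$, continuous in $\theta$. For an unknown $\theta^\star\in\Theta$, the correct token is $y(x)=\arg\max_a f_{\theta^\star}(x,a)$.

The correct answer to a question of length $H$ follows $y$ for $H$ steps, through states $x_1,\dots,x_H$. A *task* $p$ is a distribution over questions of a given length. The verifier returns one bit, saying whether the whole answer is correct. We write $V_p(\theta)$ for the accuracy of greedy decoding, counting ties as errors.

Round $t$ uses a temperature $\tau$ and the policies $\pi_{\theta,\tau}(a\mid x)\propto e^{f_\theta(x,a)/\tau}$. It draws $n$ fresh questions and answers each once, either greedily under $\theta_t$ or by sampling from $\pi_{\theta_t,\tau}$. If the accepted answers pass through $N$ states $x_1,\dots,x_N$ in total, the update is

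$$\theta_{t+1}\in\arg\max_{\theta\in\Theta}\ \sum_{i=1}^N\log\pi_{\theta,\tau}\big(y(x_i)\mid x_i\big).\tag{1}$$

**Regular tasks.** Let $y'(x)$ be the runner-up token under $\theta^\star$. Define the margins

$$m_\theta(x)=f_\theta(x,y(x))-f_\theta(x,y'(x)),\qquad m=m_{\theta^\star}.$$

Let $m'(x)$ be the gap between the best and third-best scores under $\theta^\star$, with $m'=\infty$ if $|\Sigma|=2$. Put

$$\Gamma_{\theta,\theta'}(x)=\max_{a,a'}\big|(f_\theta-f_{\theta'})(x,a)-(f_\theta-f_{\theta'})(x,a')\big|.$$

We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Definition 3.1.** Let $K\ge1$. A law $P$ on states is *$K$-regular* if there are a map $x\mapsto g(x)\in\mathbb R^d$ and a measure $\mu$ on $\mathbb R^d$, invariant under $g\mapsto-g$, such that:

- **(R1)** For $s>0$ and $\theta\ne\theta'$ in $\Theta$, $\ \mathbb E[e^{\Gamma_{\theta,\theta'}/(K\|\theta-\theta'\|)};m\le s]\le Ks$ and $P(m'\le s)\le Ks^2$.
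- **(R2)** For $\|\theta-\theta^\star\|\le s\le1$, $\ \mathbb E[\,|m_\theta-m-\langle\theta-\theta^\star,g\rangle|\,;m\le s]\le Ks^3$.
- **(R3)** For $0<s\le1$ and measurable $\phi$ with values in $[0,1]$,
$$\Big|\mathbb E[\phi(m,g);m\le s]-\int\!\!\int_0^s\phi(z,g)\,dz\,\mu(dg)\Big|\le Ks^2.$$
- **(R4)** For unit vectors $e$, $\ \int \exp(|\langle e,g\rangle|/K)\,d\mu\le K$ and $\int\langle e,g\rangle^2d\mu\ge1/K$.

Here $g$ is the gradient of the margin. Crossing the decision boundary exchanges the top two tokens and turns $g$ into $-g$. So (R3) and the symmetry of $\mu$ express that the density of states is continuous across the boundary. The data distribution itself need not be symmetric. The lower bound in (R4) says that every parameter direction moves the boundary.

**Assumption 3.2.** In every task, the law of $x_h$ given $x_1,\dots,x_{h-1}$ is almost surely $K$-regular. The diameter of $\Theta$ is at most a small constant $c_0=c_0(K,|\Sigma|)$.

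As in Liu et al. (2026), post-training takes place in a neighborhood of the initial model. Its size does not shrink with $H$, so the initial accuracy may be $e^{-\Omega(H)}$.

**Proposition 3.3.** *The following laws are regular.*

1. *(Gaussian model.) Let $\Sigma=\{\pm1\}$, $x\sim N(0,I_{d+1})$ and $f_\theta(x,a)=a\langle w(\theta),x\rangle/2$, where $w(\theta)=(1,\theta)/\|(1,\theta)\|$ and $\Theta$ lies in the unit ball. Here $K$ is an absolute constant.*
2. *(Linear models.) Let $\Sigma=\{\pm1\}$, $x=(x_0,\xi)$ and $f_\theta(x,a)=a(x_0+\langle\theta,\xi\rangle)/2$. Suppose the law of $\xi$ satisfies the bounds in (R4) with constant $K_0$. Suppose that, given $\xi$, the density of $x_0+\langle\theta^\star,\xi\rangle$ is at most $K_0$, is $K_0$-Lipschitz, and is at least $1/K_0$ at zero. Here $K$ depends only on $K_0$.*
3. *(Smooth networks.) Let $f$ be $C^3$ in $(\theta,x)$, and let $x$ have a compactly supported Lipschitz density on a Euclidean space. Suppose that, on the support, the score difference has nonzero $x$-gradient at two-way ties of $f_{\theta^\star}$, and the two differences have independent $x$-gradients at three-way ties. Suppose the $\theta$-gradients of the margin, at boundary points of positive density where exactly two tokens are top, span $\mathbb R^d$. Here $K$ depends on the network and the density.*

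In the Gaussian model, a question of length $H$ consists of $H$ independent states.

**Notation.** Positive constants $c,C$ depend only on $K$ and $|\Sigma|$, unless stated otherwise. For $\delta\in(0,1)$, put $d_\delta=d+\log(2/\delta)$. Let $A(x)$ be the probability that the current decoder emits $y(x)$, and put

$$W_h=\mathbb E\Big[\prod_{j>h}A(x_j)\,\Big|\,x_1,\dots,x_h\Big],\qquad \chi=\max_h\ \operatorname{ess\,sup}\Big|\log\frac{W_h}{\mathbb E[W_h\mid x_1,\dots,x_{h-1}]}\Big|.$$

Thus $\chi$ measures how much one state affects the chance of completing the answer. It is zero for independent steps. Under arbitrary dependence, $\chi\le CH\tau$ whenever $\|\theta_t-\theta^\star\|\le\tau\le c_0$ (Lemma B.2).

## 4 Iterative Self-Improvement

We first determine one round in parameter space, and then the accuracy over many rounds.

### 4.1 Single-Step Self-Improvement

**Theorem 4.1 (Halving law).** *Let Assumption 3.2 hold, with $r=\|\theta_t-\theta^\star\|\le\tau\le c_0$ and $\chi\le c_0$. Set*

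$$(\kappa,\zeta)=\begin{cases}(1/2,\ 0)&\text{for greedy decoding,}\\ (1/3,\ (r/\tau)^3)&\text{for sampling.}\end{cases}$$

*Condition on any value of $N$ with $N\tau\ge d_\delta$. With probability at least $1-\delta$, every maximizer in (1) satisfies*

$$\big\|\theta_{t+1}-\theta^\star-\kappa(\theta_t-\theta^\star)\big\|\le C\tau\Big(\tau^{1/5}+\sqrt\chi+\zeta+\sqrt{\frac{d_\delta}{N\tau}}\Big).$$

The estimate is two-sided, so $\kappa$ is the actual rate. To make the right side a small fraction of $r$, take $\tau$ to be a large fixed multiple of $r$, with $r$ and $\chi$ small and $Nr\gg d_\delta$. We have not optimized the exponent $1/5$.

**Remark 4.2 (Why one half).** Greedy successes fill both sides of the decision boundary, except for a gap between the current boundary and the correct one. Locally, the two edges of this gap look the same. Maximum likelihood therefore puts the new boundary in the middle. Half of the gap is now answered correctly, although none of it appeared in training.

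**Remark 4.3 (No coverage).** Under greedy decoding, pass@$k$ equals pass@$1$ for every $k$. The coupling assumption of Liu et al. (2026) then forces their exceptional fraction $\gamma$ to be at least $1-V_p(\theta_t)$. Their guarantee lies below $1-\gamma$, so it certifies no improvement.

In the Gaussian model, halving also holds globally and without a temperature. Consider the maximum-margin direction, which is the limit of gradient descent on the unregularized logistic loss (Soudry et al., 2018).

**Proposition 4.4.** *In the Gaussian model, allow all unit weight vectors. Let the current vector have per-step error $\varepsilon_t<1$, and refit by maximum margin on the greedy successes. Given $N\ge1$,*

$$\frac{\varepsilon_t}2\le\mathbb E\,\varepsilon_{t+1}\le\frac{\varepsilon_t}2+\frac{d+1}{N+1}.$$

### 4.2 Multi-Step Self-Improvement

Here decoding is greedy and $p$ is a fixed task with $H$ i.i.d. regular steps. Write $V_t=V_p(\theta_t)$.

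**Theorem 4.5 (Square-root law).** *Under Assumption 3.2 there is a constant $B$, and for each $\eta\in(0,1/2)$ there are constants $c_\eta,C_\eta$, with the following property. Define the interval*

$$\mathcal I(n)=\big\{v\in(0,1):\ nv\log(1/v)\ge C_\eta d_\delta,\ \ nv\ge C_\eta\log(2/\delta)\big\}.$$

*Let $v\in\mathcal I(n)$ satisfy $v\le V_t$ and $\log(1/v)\le c_\eta H$. Use the temperature $\tau=B\log(1/v)/H$. With probability at least $1-\delta$,*

$$v^{\eta}\sqrt{V_t}\le V_{t+1}\le v^{-\eta}\sqrt{V_t}.$$

For $v=V_t$ this says $V_t^{1/2+\eta}\le V_{t+1}\le V_t^{1/2-\eta}$. The temperature is set from the acceptance rate, which can be estimated without knowing $\theta^\star$.

**Corollary 4.6.** *Suppose $V_0\in\mathcal I(n)$ and $\log(1/V_0)\le c_\eta H$. There is a deterministic temperature schedule for which, with probability at least $1-t\delta$,*

$$V_t\ge\min\Big\{V_0^{(1/2+\eta)^t},\ 1-\frac{eC_\eta d_\delta}{n}\Big\}.$$

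**Theorem 4.7 (The window is necessary).** *Consider the Gaussian model with $\Theta=\{\|\theta\|\le r_0\}$, $r_0\le1$. There is $c=c(r_0)>0$ with the following property. Let $v\in(0,1)$ satisfy $\log(1/v)\le cH$ and $nv\log(1/v)\le cd$. For every rule that computes $\theta_{t+1}\in\Theta$ from the round's accepted data, there are $\theta^\star,\theta_t\in\Theta$ with $V_t=v$ and $\Pr(V_{t+1}\le v^2)\ge1/2$.*

**Remark 4.8 (Moderate difficulty and saturation).** About $nV$ answers are accepted, and each contains order $\log(1/V)$ informative near-ties. Their total must exceed the dimension. Very hard tasks yield too few answers, and very easy tasks yield too few near-ties. The upper end of the window is at $1-V\asymp d/n$. This gives a two-sided form of the window predicted by Liu et al. (2026).

## 5 Iterative Easy-to-Hard Curriculum for Self-Improvement

### 5.1 Easy-to-Hard Curriculum and Baselines

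**Easy-to-hard.** Fix a ratio $\rho>1$. Round $t=0,\dots,L-1$ uses $n$ questions of length $H_t=\lceil\rho^t\rceil$ and temperature $\tau_t=\tau_0\rho^{-t}$. The tasks need only satisfy Assumption 3.2 with the same $\theta^\star$. Their steps may be dependent.

We consider the greedy update ($\kappa=1/2$), the sampling update ($\kappa=1/3$), and an *extrapolated* update, for which we set $\kappa=0$. The last computes the greedy update $\hat\theta$ and returns the projection of $2\hat\theta-\theta_t$ onto $\Theta$.

**Baselines.** We compare with all algorithms that learn about $\theta^\star$ through the verifier. They may use fixed mixtures or adaptive curricula, explore freely, and learn from rejected answers.

### 5.2 Main Results

**Theorem 5.1.** *Let Assumption 3.2 hold, and let $\rho>1$ satisfy $\kappa\rho<1$. There are $\tau_0,c_\rho,C_\rho>0$, depending only on $K,|\Sigma|,\rho,\kappa$, with the following property. If $\|\theta_0-\theta^\star\|\le c_\rho$ and $n\ge C_\rho(d+\log(2L/\delta))$, then with probability at least $1-\delta$,*

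$$V_p(\theta_L)\ge1-\frac{H}{100\,\rho^L}$$

*for every $H$ and every task $p$ of length $H$ satisfying Assumption 3.2.*

For fixed $\delta$, taking $L=\lceil\log_\rho H\rceil$ gives accuracy $0.99$ at length $H$ from $O((d+\log\log H)\log H)$ verifier calls.

**Theorem 5.2.** *Consider the Gaussian model with $\Theta=\{\|\theta\|\le r_0\}$, $r_0\le1$.*

1. *Suppose an algorithm makes at most $Q$ verifier calls, on arbitrary questions and answers. If for every $\theta^\star\in\Theta$ it reaches accuracy $3/4$ at length $H$ with probability at least $1/2$, then*
$$Q\ge d\log_2(r_0H/5)-1.$$
2. *Suppose an algorithm receives $Q$ random questions of length $H$ and makes at most $Q$ verifier calls on them. For some $\theta^\star\in\Theta$, its expected accuracy is at most*
$$(Q^2+1)\big(2^{-d}+e^{-r_0H/(4\pi)}\big)^{1/2}.$$
3. *With unlimited data, each greedy update exactly halves the per-step error, whatever the lengths and temperatures. If the initial per-step error is $\varepsilon_0$, the accuracy of $\theta_L$ at length $\lceil\rho^L\rceil$ is at most $\exp(-\varepsilon_0(\rho/2)^L)$.*

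**Remark 5.3 (Optimality).** Take $r_0$ to be a small constant and $\theta_0=0$, so that Theorem 5.1 applies to every $\theta^\star\in\Theta$. For large $H$ and $d\ge\log\log H$, greedy self-improvement is then within a constant factor of the best possible number of verifier calls. Without easier questions, every algorithm needs $e^{\Omega(\min(d,H))}$ questions or calls.

**Remark 5.4 (The critical ratio is two).** Every ratio $\rho<2$ succeeds with order $d+\log L$ questions per round. For $\rho>2$ and $\varepsilon_0>0$, part 3 shows that accuracy on the current level tends to zero even with unlimited data. The limit is set by the halving law, and a larger budget does not move it.

**Remark 5.5 (Going faster).** Sampling permits every ratio below $3$, and extrapolation permits every fixed ratio. Weight extrapolation has been used empirically (Zheng et al., 2024; Li et al., 2026). Theorem 4.1 identifies its correct coefficient after a greedy round as $2$.

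## 6 Conclusion

Training on verified successes improves a model at a universal rate, without sampling any correct answer that greedy decoding misses. This rate yields the accuracy map, its window, and the speed limit of a curriculum that is optimal in verifier calls.

The general results are local. They assume realizability, identifiable parameters, a unique correct answer and exact likelihood maximization. The converses are proved in the Gaussian model. We do not settle the ratio $\rho=2$ itself, or whether $3$ is sharp for sampling. We have not tested whether large language models follow these rates.

# Appendix: Proofs

## A. Proof of Proposition 3.3

**Part 1.** On the unit ball, the Jacobian of $w$ has singular values in $[1/2,1]$, and its second derivative is bounded by an absolute constant. Let $J$ be the Jacobian at $\theta^\star$, put $w^\star=w(\theta^\star)$, and set $g=yJ^\top x$. Since $J^\top w^\star=0$, we have $g\sim N(0,J^\top J)$ independently of $m=|\langle w^\star,x\rangle|$. So (R3) and (R4) hold with $\mu=\sqrt{2/\pi}\,N(0,J^\top J)$.

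For a unit vector $e$, $|\langle e,x\rangle|\le m+|G|$, where $G$ is a centered Gaussian of variance at most one, independent of $m$. Apply this in the direction of $w(\theta)-w(\theta')$ to get (R1), and in the direction of the Taylor remainder of $w$ to get (R2).

We record one more fact. The map $w$ sends segments to great-circle arcs, and two unit vectors disagree on a step with probability equal to their angle divided by $\pi$. Hence

$$\frac{\|\theta-\theta'\|}{2\pi}\le\Pr(\theta,\theta'\text{ disagree on a step})\le\frac{\|\theta-\theta'\|}{\pi}.\tag{2}$$

**Part 2.** Take $g=y\xi$, so the remainder in (R2) is zero. Let $q(\cdot\mid\xi)$ be the given conditional density, and define $\int\phi\,d\mu=\mathbb E[q(0\mid\xi)(\phi(\xi)+\phi(-\xi))]$. The Lipschitz bound gives (R3). The density bounds and the moment conditions give (R1) and (R4).

**Part 3.** By compactness and the gradient conditions, $P(m\le s)=O(s)$. Likewise, in a neighborhood of the support, the set where three scores are within $s$ of each other has volume $O(s^2)$. Also $\Gamma_{\theta,\theta'}=O(\|\theta-\theta'\|)$ uniformly. This gives (R1).

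For an ordered pair of distinct tokens $(a,a')$, let $u_\theta=f_\theta(\cdot,a)-f_\theta(\cdot,a')$ and $u=u_{\theta^\star}$. For some $s_0>0$, the flow of $\nabla_xu/\|\nabla_xu\|^2$ gives $C^2$ coordinates $(z,\xi)$ on the part of the support where $|u|\le s_0$. Here $z=u$ and $\xi\in\{u=0\}$. In these coordinates, $P$ has a density $q(z,\xi)$ that is Lipschitz in $z$.

If $m(x)\le s_0$ and $(y,y')=(a,a')$, put $g(x)=\nabla_\theta u_\theta(\xi)|_{\theta^\star}$. Where $m>s_0$, put $g=0$. Taylor's theorem gives (R2).

Restrict $q(0,\xi)\,d\xi$ to points where exactly $a,a'$ are top, push it forward under this gradient, and sum over ordered pairs to obtain $\mu$. Reversing a pair changes only the sign of the gradient, so $\mu$ is symmetric. It has bounded support, which spans $\mathbb R^d$. This gives (R4).

For $0<z\le s$, the pair $(a,a')$ is top at $(z,\xi)$ exactly when it is top at $(0,\xi)$, unless three scores are within $O(s)$. This exception costs $O(s^2)$, as does replacing $q(z,\xi)$ by $q(0,\xi)$. This proves (R3). Values $s>s_0$ are covered by enlarging $K$. ∎

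## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=\log(1+e^{-z})$. Put $F(z)=\mathbf 1\{z>0\}$ for greedy decoding and $F=\sigma$ for sampling. Write $\Gamma_\theta=\Gamma_{\theta,\theta^\star}$ and $v_t=(\theta_t-\theta^\star)/\tau$, so that $\|v_t\|\le1$. Define the scaled loss and its boundary limit by

$$\psi_\theta(x)=-\tau\log\pi_{\theta,\tau}(y(x)\mid x),\qquad \Lambda(v)=\int\!\!\int_0^\infty F(z+\langle v_t,g\rangle)\,\ell(z+\langle v,g\rangle)\,dz\,\mu(dg).$$

The proof uses Lemmas B.1–B.3, which follow it. Let $\bar\theta=\theta^\star+\kappa(\theta_t-\theta^\star)$, which lies in $\Theta$ by convexity.

**Step 1: the accepted data.** Given their number, the accepted questions are independent, with density proportional to $\prod_hA(x_h)$ relative to the task. List their states in order, and write $\mathbb E_i$ for expectation over the $i$th state given its predecessors. If that state is step $h$ of its question, its conditional law has density proportional to $AW_h$ relative to a regular law $P$. By the definition of $\chi$ and Lemma B.2(i), this density is $A\cdot q$ with $|q-1|\le C(\chi+\tau)$. In particular, $q\le2$ for small $c_0$.

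**Step 2: the mean loss.** For $\theta\in\Theta$, put $R=\tau+\|\theta-\bar\theta\|\ge\|\theta-\theta^\star\|$. Lemmas B.1 and B.3 give $\mathbb E_P[A\psi_\theta]\le CR^2$. Since $\psi_\theta\ge0$, Step 1 and Lemma B.3 give

$$\big|\mathbb E_i\psi_\theta-\tau^2\Lambda((\theta-\theta^\star)/\tau)\big|\le C(\chi R^2+R^{12/5}).$$

Apply this to $\theta$ and $\bar\theta$, and use Lemma B.1. For small $c_0$, the terms $\chi\|\theta-\bar\theta\|^2$ and $\|\theta-\bar\theta\|^{12/5}$ are absorbed by the quadratic growth. Therefore

$$\mathbb E_i[\psi_\theta-\psi_{\bar\theta}]\ge c\|\theta-\bar\theta\|^2-C\tau^2(\tau^{2/5}+\chi+\zeta^2).\tag{3}$$

The measure $\mu$ may vary with $i$ and with the past, but $\bar\theta$ and the constants do not.

**Step 3: fluctuations.** We use Bernstein's inequality in the following form. If martingale differences $X_1,\dots,X_N$ have conditional moments $\mathbb E_i|X_i|^k\le k!\,a^2b^{k-2}/2$ for all $k\ge2$, then $|\sum_iX_i|\le a\sqrt{2Nu}+bu$ with probability at least $1-2e^{-u}$. This follows by applying the moment generating function bound of Boucheron et al. (2013, Theorem 2.10) conditionally.

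Let $Z(\theta)=\sum_i(\psi_\theta(x_i)-\mathbb E_i\psi_\theta)$, which is continuous in $\theta$. Let $T_\varrho=\{\theta\in\Theta:\|\theta-\bar\theta\|\le\varrho\}$. By Lemma B.2(ii) with $R=\tau+\varrho$, any fixed $\theta,\theta'\in T_\varrho$ satisfy

$$|Z(\theta)-Z(\theta')|\le C\|\theta-\theta'\|\big(\sqrt{N(\tau+\varrho)u}+u\big)$$

with probability at least $1-2e^{-u}$.

Take $2^{-k}\varrho$-nets of $T_\varrho$ of size at most $(3\cdot2^k)^d$, starting from $\{\bar\theta\}$ at $k=0$. For $u\ge1$, apply the last bound at level $Ck(d+u)$ to all pairs from nets $k-1$ and $k$. Successive approximations to a point are at most $3\cdot2^{-k}\varrho$ apart. Summing over $k\ge1$ gives, with probability at least $1-e^{-u}$,

$$\sup_{\theta\in T_\varrho}|Z(\theta)-Z(\bar\theta)|\le C\varrho\Big(\sqrt{N(\tau+\varrho)(d+u)}+d+u\Big).\tag{4}$$

**Step 4: localization.** Let $\varrho_0$ be the bound claimed in the theorem, with a large constant $C_1$, and put $\varrho_j=2^j\varrho_0$. Since $N\tau\ge d_\delta$,

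$$\varrho_0\ge C_1\sqrt{\tau d_\delta/N}\ge C_1d_\delta/N.$$

For each $j\ge1$, apply (4) with $\varrho=\varrho_j$ and $u=j+\log(2/\delta)$. The total failure probability is below $\delta$, and $d+u\le2^jd_\delta$. So the right side of (4) is at most $CC_1^{-1/2}N\varrho_j^2$.

On the shell $\varrho_{j-1}\le\|\theta-\bar\theta\|\le\varrho_j$, the sum of (3) over $i$ is at least $cN\varrho_j^2/8$ when $C_1$ is large. For large $C_1$, every point of every shell therefore has strictly larger empirical loss than $\bar\theta$. No such point is a maximizer in (1). ∎

**Lemma B.1 (The limit objective).** *For all $v\in\mathbb R^d$,*

$$\Lambda(v)\le C(1+\|v\|^2),\qquad \Lambda(v)-\Lambda(\kappa v_t)\ge c\|v-\kappa v_t\|^2-C\zeta^2.$$

*Proof.* Put $\Psi(a)=\int_a^\infty\ell(z)\,dz\le C(1+a^2)$. The first claim follows from (R4), which also justifies differentiation under the integral.

Write $\alpha=\langle v,g\rangle$ and $\beta=\langle v_t,g\rangle$. We have $\ell''=\sigma'$, and $F(z+\beta)\ge1/2$ for $z>|\beta|$. So for a unit vector $e$,

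$$e^\top\nabla^2\Lambda(v)e\ge\frac12\int\langle e,g\rangle^2\sigma(-|\beta|-\alpha)\,d\mu\ge\frac18\int\langle e,g\rangle^2\exp(-|\beta|)\,d\mu.$$

The second step restricts to $\alpha\le0$ and uses the symmetry of $\mu$. The measure $\langle e,g\rangle^2d\mu$ has mass at least $1/K$, and its integral of $|\beta|$ is at most $C$. By Jensen's inequality, the right side is at least $c$. Thus $\Lambda$ is strongly convex, and it suffices to show $\|\nabla\Lambda(\kappa v_t)\|\le C\zeta$.

For greedy decoding, the inner integral starts at $\max(0,-\beta)=(|\beta|-\beta)/2$. Hence

$$\Lambda(v)=\int\Psi\Big(\big\langle v-\tfrac12v_t,\,g\big\rangle+\tfrac12|\langle v_t,g\rangle|\Big)\,\mu(dg).$$

By symmetry of $\mu$, this is an even function of $v-v_t/2$. So $\nabla\Lambda(v_t/2)=0$.

For sampling, let $j(\beta)=\int_0^\infty\sigma(z+\beta)\,\sigma(-z-\beta/3)\,dz$. By symmetry,

$$\nabla\Lambda(v_t/3)=-\frac12\int g\,\big(j(\beta)-j(-\beta)\big)\,d\mu.$$

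The substitution $s=\sigma(z)$ gives

$$j'(0)=\int_{1/2}^1(1-s)\,ds-\frac13\int_{1/2}^1s\,ds=\frac18-\frac18=0.$$

Also $j'''$ is bounded, because the derivatives of $\sigma$ are bounded and integrable. Hence $|j(\beta)-j(-\beta)|\le C|\beta|^3$, and (R4) gives $\|\nabla\Lambda(v_t/3)\|\le C\|v_t\|^3=C\zeta$. ∎

**Lemma B.2 (Moments).** *Let $P$ be regular and $\|\theta_t-\theta^\star\|\le\tau\le c_0$.*

*(i) $\mathbb E_P[1-A]\le C\tau$. Consequently, an answer of length $H$ is accepted with probability at least $1-CH\tau$, and $\chi\le CH\tau$.*

*(ii) If $R\ge\tau$ and $\theta,\theta'\in\Theta$ lie within $R$ of $\theta^\star$, then for all $k\ge1$,*

$$\mathbb E_P|\psi_\theta-\psi_{\theta'}|^k\le CR\,k!\,(2K\|\theta-\theta'\|)^k.$$

*Proof.* Integrating (R1) against $S^{-1}e^{-s/S}ds$ gives, for every $S>0$,

$$\mathbb E\exp\Big(\frac{\Gamma_{\theta,\theta'}}{K\|\theta-\theta'\|}-\frac mS\Big)\le KS.\tag{5}$$

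Take $S=2KR$ and put $\omega_\theta=\min\{1,|\Sigma|e^{(\Gamma_\theta-m)/S}\}$. Under $\theta$, each wrong score exceeds the correct score by at most $\Gamma_\theta-m$. Since $S\ge\tau$, either decoder errs with probability at most $\omega_\theta$. For $\theta=\theta_t$ and $R=\tau$, (5) gives $\mathbb E[1-A]\le C\tau$. Iterated conditioning gives $(1-C\tau)^H\le W_h\le1$ for $0\le h\le H$, which proves (i).

For (ii), interpolate linearly between the two score vectors. The derivative of the loss is at most $\Gamma_{\theta,\theta'}$ times the softmax probability of a wrong token. Therefore

$$|\psi_\theta-\psi_{\theta'}|\le\Gamma_{\theta,\theta'}\max(\omega_\theta,\omega_{\theta'}).$$

Let $b=2K\|\theta-\theta'\|$. Use $\Gamma^k\le k!\,b^ke^{\Gamma/b}$ and $\omega^k\le\omega$. By Cauchy–Schwarz and (5), $\mathbb E[e^{\Gamma_{\theta,\theta'}/b}\omega_\theta]\le|\Sigma|KS$, and likewise for $\omega_{\theta'}$. ∎

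**Lemma B.3 (Reduction to the boundary).** *Let $P$ be regular, let $\|\theta_t-\theta^\star\|\le\tau\le R\le2c_0$, and let $\theta\in\Theta$ lie within $R$ of $\theta^\star$. Then*

$$\big|\mathbb E_P[A\psi_\theta]-\tau^2\Lambda((\theta-\theta^\star)/\tau)\big|\le CR^{12/5}.$$

*Moreover, put $\|v\|_\mu=\frac12\int|\langle v,g\rangle|\,d\mu$. Then $c\|v\|\le\|v\|_\mu\le C\|v\|$, and the per-step greedy error satisfies, for all $\theta\in\Theta$,*

$$\big|\varepsilon(\theta)-\|\theta-\theta^\star\|_\mu\big|\le C\|\theta-\theta^\star\|^{7/5}.$$

*Proof.* Put $S=2KR$ and $s=R\log^2(1/R)$. For small $c_0$, we have $2R\le s\le1$ and $e^{-s/(2S)}\le Cs^3$. The function $\ell_\tau(z)=\tau\ell(z/\tau)$ is $1$-Lipschitz in $z$ and increasing in $\tau$, so $\ell_\tau(z)\le Se^{-z/S}$. With $U=e^{(\Gamma_\theta-m)/S}$,

$$\psi_\theta\le|\Sigma|\,\ell_\tau(m-\Gamma_\theta)\le|\Sigma|SU,\qquad \mathbf 1\{\theta\text{ errs}\}\le U.$$

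*Truncation.* Let $E=\{m\le s,\ \Gamma_\theta\le s/2,\ \Gamma_{\theta_t}\le s/2\}$. Then

$$\mathbf 1_{E^c}\le e^{-s/(2S)}\big(e^{m/(2S)}+e^{\Gamma_\theta/S}+e^{\Gamma_{\theta_t}/S}\big).$$

By (5) and Cauchy–Schwarz, $\mathbb E[U;E^c]\le Cs^3$. On $E$ we have $\psi_\theta\le|\Sigma|s$ and $\ell_\tau(m_\theta)\le s$.

Let $G=E\cap\{m'>s\}$. By (R1), $P(\{m\le s\}\setminus G)\le Cs^2$. On $G$, every token other than $y,y'$ trails $y$ by at least $s/2$ under both $\theta$ and $\theta_t$. So there $\psi_\theta=\ell_\tau(m_\theta)+O(s^3)$ and $A=F(m_{\theta_t}/\tau)+O(s^3)$. With $\tilde\ell=\min(\ell_\tau,s)$, we obtain

$$\mathbb E[A\psi_\theta]=\mathbb E\big[F(m_{\theta_t}/\tau)\,\tilde\ell(m_\theta);\,m\le s\big]+O(s^3),\tag{6}$$

$$\varepsilon(\theta)=P(m_\theta\le0,\ m\le s)+O(s^2).\tag{7}$$

*Linearization.* For $\theta'\in\{\theta,\theta_t\}$, let $z_{\theta'}=m+\langle\theta'-\theta^\star,g\rangle$. By (R2) and Markov's inequality,

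$$P\big(|m_{\theta'}-z_{\theta'}|>s^{3/2},\ m\le s\big)\le Ks^{3/2}.$$

Let $\Phi:\mathbb R\to[0,1]$ be monotone. Outside this event, on $\{m\le s\}$,

$$|\Phi(m_{\theta'})-\Phi(z_{\theta'})|\le|\Phi(z_{\theta'}+s^{3/2})-\Phi(z_{\theta'}-s^{3/2})|.$$

For fixed $g$, the right side has Lebesgue integral at most $2s^{3/2}$ in $m$. By (R3),

$$\mathbb E\big[|\Phi(m_{\theta'})-\Phi(z_{\theta'})|;\,m\le s\big]\le Cs^{3/2}.\tag{8}$$

In (6), replace $m_\theta$ by $z_\theta$ using (R2), and $m_{\theta_t}$ by $z_{\theta_t}$ using (8). Then replace the law of $(m,g)$ using (R3). The three costs are $O(s^3)$, $O(s^{5/2})$ and $O(s^3)$. The resulting expression is

$$\int\!\!\int_0^sF\Big(\frac{z+\langle\theta_t-\theta^\star,g\rangle}{\tau}\Big)\,\tilde\ell(z+a)\,dz\,d\mu,\qquad a=\langle\theta-\theta^\star,g\rangle.$$

It differs from $\tau^2\Lambda((\theta-\theta^\star)/\tau)$ only on the region where $z>s$ or $|a|>s/2$. There the integrand is at most

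$$Se^{(|a|-z)/S}\,e^{-s/(2S)}\big(e^{z/(2S)}+e^{|a|/S}\big),$$

whose integral is $O(s^3)$ by (R4). The first claim follows from $s^{5/2}\le CR^{12/5}$.

For the error estimate, the case $\theta=\theta^\star$ is immediate. Otherwise take $\theta_t=\theta$ and $\tau=R=\|\theta-\theta^\star\|$. By (7), (8), (R3) and (R4),

$$\varepsilon(\theta)=\int\max(0,-a)\,d\mu+O(s^{3/2})=\|\theta-\theta^\star\|_\mu+O(R^{7/5}).$$

The equivalence of norms follows from (R4) and $(\int X^2)^2\le\int|X|\int|X|^3$. ∎

### B.2 Proof of Proposition 4.4

Let $D(w,w')$ be the probability that two weight vectors disagree on a step, and let $\hat w$ be the new vector. Where $w_t$ and $w^\star$ disagree, $\hat w$ disagrees with exactly one of them. Thus

$$D(\hat w,w^\star)+D(\hat w,w_t)=\varepsilon_t+2\Pr(\hat w\text{ errs and }w_t\text{ does not}).$$

The accepted vectors $y_ix_i$ are i.i.d. Gaussians conditioned to have positive inner product with both $w_t$ and $w^\star$. Let $b$ be the unit bisector of these two vectors. The orthogonal map $2bb^\top-I$ exchanges them, so it preserves the law of the data. It also commutes with the maximum-margin rule. Hence the two terms on the left have equal expectations.

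It remains to bound the last probability, for which we use the leave-one-out argument (Vapnik, 1998). By Carathéodory's theorem, the maximum-margin solution on $N+1$ points is a nonnegative combination of at most $d+1$ points attaining the margin. Deleting any other point leaves it unchanged. By exchangeability, the expected error on a fresh accepted point is at most $(d+1)/(N+1)$. ∎

### B.3 Proofs of Theorem 4.5 and Corollary 4.6

Put $\lambda(\theta)=\log(1/V_p(\theta))=-H\log(1-\varepsilon(\theta))$. By Lemma B.3,

$$\lambda(\theta)=H\|\theta-\theta^\star\|_\mu+O(H\|\theta-\theta^\star\|^{7/5}).\tag{9}$$

So for a suitable $B$, $\|\theta-\theta^\star\|\le B\lambda(\theta)/H$ on $\Theta$. It follows that $\|\theta_t-\theta^\star\|\le\tau\le Bc_\eta$.

By a Chernoff bound, at least $nv/2$ answers are accepted, except with probability $e^{-nv/8}\le\delta/2$. In that case $N\tau\ge BC_\eta d_\delta/2$. Theorem 4.1, with $\chi=0$ and failure probability $\delta/2$, puts $\theta_{t+1}$ within $C\tau(\tau^{1/5}+C_\eta^{-1/2})$ of the midpoint. By (9),

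$$\big|\lambda(\theta_{t+1})-\tfrac12\lambda(\theta_t)\big|\le CH\tau\big(\tau^{1/5}+C_\eta^{-1/2}\big)\le\eta\log(1/v)$$

for small $c_\eta$ and large $C_\eta$. This proves the theorem.

For the corollary, let $\lambda_0=\log(1/V_0)$ and $\lambda_\infty=eC_\eta d_\delta/n$. Since $\mathcal I(n)$ is nonempty and $v\log(1/v)\le1/e$, we have $\lambda_\infty\le1$. It follows that $e^{-\lambda_\infty}\in\mathcal I(n)$. Define

$$\lambda_t=\max\big\{(1/2+\eta)^t\lambda_0,\ \min(\lambda_0,\lambda_\infty)\big\},\qquad\tau_t=B\lambda_t/H.$$

Every $e^{-\lambda_t}$ lies in the interval $\mathcal I(n)$, and $\lambda_t\le\lambda_0\le c_\eta H$. If $\lambda(\theta_t)\le\lambda_t$, the theorem with $v=e^{-\lambda_t}$ gives $\lambda(\theta_{t+1})\le(1/2+\eta)\lambda_t\le\lambda_{t+1}$. Induction and a union bound finish the proof. ∎

### B.4 Proof of Theorem 4.7

Let $\varepsilon=1-v^{1/H}\le\log(1/v)/H\le c$. Draw $\theta^\star$ uniformly from the ball of radius $r_0/2$. Obtain $\theta_t$ by moving from $\theta^\star$ in a fixed direction until the per-step error equals $\varepsilon$. By (2), $\theta_t\in\Theta$ for small $c$. If $V_{t+1}>v^2$, the new per-step error is below $2\varepsilon$, so $\|\theta_{t+1}-\theta^\star\|\le4\pi\varepsilon$.

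The number $N$ is independent of $\theta^\star$ and has mean $nvH\le cd/\varepsilon$. With probability at least $3/4$, it is at most $N_0=4cd/\varepsilon\ge d$. Condition on such an $N$ and on the learner's internal randomness.

Given $\theta^\star$, the accepted states have density at most $(1-\varepsilon)^{-N}\le e^{8cd}$ relative to $N$ independent Gaussians. For fixed states, the labels are determined by the cell containing $\theta^\star$ in an arrangement of $N$ hyperplanes in $\mathbb R^d$. So the learner has at most $(eN_0/d)^d$ possible outputs. Each is within $4\pi\varepsilon$ of at most a fraction $(8\pi\varepsilon/r_0)^d$ of the values of $\theta^\star$. The conditional probability that $V_{t+1}>v^2$ is therefore at most

$$\big(32\pi c\,e^{1+8c}/r_0\big)^d\le1/4$$

for small $c$. So $\Pr(V_{t+1}\le v^2)\ge1/2$ on average over $\theta^\star$, and hence for some $\theta^\star$. ∎

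## C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $\eta=1/\rho-\kappa>0$ and $r_t=\|\theta_t-\theta^\star\|$. We show by induction that $r_t\le\beta\tau_t$, for a constant $\beta\in(0,1]$ chosen below. Taking $c_\rho=\beta\tau_0$ gives the base case.

At every level, $\tau_0\le H_t\tau_t\le2\tau_0$. By Lemma B.2(i), $\chi\le C\tau_0$, and the acceptance probability is at least $1/2$ for small $\tau_0$. Except with probability $e^{-n/16}\le\delta/(2L)$, at least $n/4$ answers are accepted, so $N\tau_t\ge n\tau_0/4$.

Apply Theorem 4.1 with failure probability $\delta/(2L)$. For each of the three updates,

$$\frac{r_{t+1}}{\tau_t}\le\kappa\beta+C\Big(\beta^3+\tau_0^{1/5}+\sqrt{\frac{d+\log(2L/\delta)}{n\tau_0}}\Big).$$

For extrapolation, this uses the identity

$$2\hat\theta-\theta_t-\theta^\star=2\Big(\hat\theta-\frac{\theta_t+\theta^\star}{2}\Big)$$

and the fact that projection onto $\Theta$ cannot increase the distance to $\theta^\star$.

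Choose $\beta$, then $\tau_0$, then $C_\rho$, so that each of the three error terms is at most $\eta\beta/3$ and the hypotheses of Theorem 4.1 hold. Then $r_{t+1}\le\beta\tau_t/\rho=\beta\tau_{t+1}$.

By a union bound, $r_L\le\tau_0\rho^{-L}$ with probability at least $1-\delta$. Lemma B.2(i) for greedy decoding gives $V_p(\theta_L)\ge1-CH\tau_0\rho^{-L}$. Requiring also $C\tau_0\le1/100$ completes the proof. ∎

### C.2 Proof of Theorem 5.2

**Part 1.** Suppose one policy, possibly randomized, has accuracy at least $3/4$ under both $\theta$ and $\theta'$. Then their correct answers coincide with probability at least $1/2$. By (2), $(1-\|\theta-\theta'\|/(2\pi))^H\ge1/2$, so $\|\theta-\theta'\|<5/H$.

By a volume comparison, $\Theta$ contains a $(5/H)$-separated set of at least $(r_0H/5)^d$ points. Each policy succeeds for at most one of them. Fix the algorithm's randomness, including any random questions, whose law does not depend on $\theta^\star$. The algorithm then has at most $2^Q$ possible outputs. Averaging over the separated set gives $2^Q\ge\frac12(r_0H/5)^d$.

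**Part 2.** Draw $\theta^\star$ uniformly from $\Theta$. For a question $q$, let $M(q)$ be the largest prior probability that any single answer is correct. Then $M(q)^2$ is at most the probability that two independent prior draws give the same answer to $q$. Two draws are within distance $r_0/2$ with probability at most $2^{-d}$. By (2),

$$\big(\mathbb E\,M(q)\big)^2\le2^{-d}+e^{-r_0H/(4\pi)}=:\gamma^2.$$

Simulate the algorithm with a verifier that always rejects. The queries and output of this simulation are independent of $\theta^\star$, so its expected accuracy is at most $\gamma$. The real run differs only if some simulated query is correct. This has probability at most $Q\,\mathbb E\max_{i\le Q}M(q_i)\le Q^2\gamma$. The expected accuracy, averaged over $\theta^\star$, is therefore at most $(Q^2+1)\gamma$.

**Part 3.** With unlimited data, the update minimizes $\mathbb E\,\ell(\langle w,z\rangle/\tau)$ over $w\in w(\Theta)$. Here $z$ is Gaussian, conditioned on $\langle w^\star,z\rangle>0$ and $\langle w(\theta_t),z\rangle>0$. This law does not depend on the length.

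The objective is strictly convex, so it has a unique minimizer on the unit ball of $\mathbb R^{d+1}$. It is invariant under $2bb^\top-I$, where $b$ is the unit bisector of $w^\star$ and $w(\theta_t)$. The minimizer is therefore a multiple of $b$. Since $\langle b,z\rangle>0$, the objective strictly decreases along $b$, so the minimizer is $b$ itself.

The bisector belongs to $w(\Theta)$, because $\Theta$ is convex and $w$ sends segments to arcs. Thus each round halves the angle to $w^\star$, and with it the per-step error. The accuracy after $L$ rounds at length $H$ is $(1-2^{-L}\varepsilon_0)^H\le\exp(-2^{-L}\varepsilon_0H)$. Taking $H=\lceil\rho^L\rceil$ proves the claim. ∎
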